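# The Hidden Regularization in Penalized Squared Smoothing Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract** The squared smoothing Newton methods of Zhou, Sun and Qi contain a Tikhonov term and a penalty term. We show that the smoothed penalty is itself a regularization, whose growth is fixed by the tail of the smoothing density. We delete the Tikhonov term and consider continuously differentiable $P_0$-functions, boxes without free variables, and even densities with finite absolute mean and unbounded support. No solution is assumed to exist.

If the density decays like $|s|^{-p}$, $p>2$, the iterates asymptotically minimize the $\ell_p$ norm of the natural residual of every monotone problem. For $P_*(\kappa)$-functions they do so within a constant factor, which we determine exactly. For every $P_0$-function and all sufficiently light tails, a vanishing merit function guarantees the least maximum-norm residual, stably in the constant term, if and only if the penalized normal map is coercive for every strictly feasible constant term. A density proportional to $e^{-\cosh s}$ is light enough for all semialgebraic functions, whereas the logistic and Gaussian densities are not.

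**Key Words** variational inequality problem, smoothing Newton method, penalized normal map, least residual, regular variation.

## 1 INTRODUCTION

Let $X=\{y\in\mathbb R^n\mid a\le y\le b\}$, where $a<b$ may have infinite entries, and let $F$ be continuously differentiable near $X$. The box constrained variational inequality problem asks for $y^*\in X$ with
$$(y-y^*)^TF(y^*)\ge0\quad\text{for all }y\in X.\tag{1.1}$$
Its solutions are the zeros of the natural residual
$$r(y):=y-\Pi_X(y-F(y)),$$
where $\Pi_X$ is the projection onto $X$. They are also the projections of the zeros of Robinson's normal map $E(x):=F(\Pi_X(x))+x-\Pi_X(x)$.

Zhou, Sun and Qi [19] replace $E$ by a penalized map $W=E+\alpha T$. They smooth $W$ with a density $\rho$ as in [9], add a Tikhonov term of weight $\lambda$, and apply the Newton method of [14]. Their global convergence theorem requires $\lambda>0$, a $P_0$-function and a nonempty bounded solution set. The penalty is included for numerical reasons, and neither $\alpha$ nor the choice of $\rho$ affects the conclusion. We ask what the smoothed penalty does to the residual $r$, especially when (1.1) has no solution, and how this depends on $\rho$.

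Regularization methods for $P_0$-functions were analyzed by Facchinei and Kanzow [8], Sun [15] and H.-D. Qi [13]. Chen, Chen and Kanzow [5] and Sun and Qi [16] used penalties like $T$ to obtain bounded level sets for strictly feasible monotone problems. For solvable problems, the influence of the regularizing or penalty function on the limit of a trajectory was studied in [2, 17].

For problems without solutions, convergence of a residual to an element of least norm goes back to Pazy [12]. The closest algorithmic results known to us concern augmented Lagrangian methods. Chiche and Gilbert [6], Dai and Zhang [7], and Andrews, Carpentier and Taylor [1] show that these methods find the least constraint violation of a convex program in a Hilbert norm. Priorities among constraints are treated in [18]. These results rely on monotonicity, and the measure of violation is built explicitly into the method.

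Here the measure comes from the density, and the guarantees extend to nonmonotone problems. After the preliminaries of section 2, we prove in section 3 that the penalty can replace the Tikhonov term. In section 4 we match tails with $\ell_p$ norms and find the exact loss for $P_*(\kappa)$-functions. In particular, when $\lambda=0$ the Chen-Harker-Kanzow-Smale (CHKS) function used in [19] minimizes the $\ell_3$ norm on monotone problems. In section 5 we characterize the $P_0$-functions for which sufficiently light tails guarantee the least value of $\|r\|_\infty$, the quantity tabulated in [19]. Section 6 contains concluding remarks.

We write $e$ for the vector of ones, $[t]_+=\max\{t,0\}$, $\|\cdot\|$ for the Euclidean norm, and $p'$ for the exponent conjugate to $p$. A map is *coercive* if its norm has bounded level sets. The iteration index is often omitted within proofs.

## 2 SOME PRELIMINARIES

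**Definition 2.1** For $y,y'\in X$ put $\pi_i=(y_i-y_i')(F_i(y)-F_i(y'))$. Then $F$ is

(a) a *$P_0$-function* if, whenever $y\ne y'$, some $i$ satisfies $y_i\neq y_i'$ and $\pi_i\ge0$;

(b) a *$P_*(\kappa)$-function*, $\kappa\ge0$, if always $\sum_i\omega(\pi_i)\ge0$, where $\omega(t):=\max\{t,Kt\}$ and $K:=1+4\kappa$.

Class (b) is the nonlinear version of the matrix class in [10]. It is contained in class (a), and $\kappa=0$ means that $F$ is monotone.

The following assumption is in force throughout.

**Assumption 2.1**

(i) Every variable has a finite bound, and $X$ is unbounded.

(ii) $F$ is a continuously differentiable $P_0$-function on $X$.

(iii) The density $\rho$ is even, has unbounded support, and satisfies $\int|s|\rho(s)\,ds<\infty$.

(iv) $\alpha>0$ is fixed, $\lambda=0$, and all coordinates have the same smoothing parameter $\mu$.

The last condition holds in [19] whenever the initial smoothing vector is a multiple of $e$. Under Assumption 2.1 the method is invariant under translations and reflections of coordinates. We therefore take $a=0$ and put $A:=\{i\mid b_i=\infty\}\neq\emptyset$.

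The penalty is
$$T_i(x)=\Pi_X(x)_i\,[F_i(\Pi_X(x))]_+\quad(i\in A),\qquad T_i(x)=0\quad(i\notin A).$$
Since $T_i>0$ implies $E_i>0$, we have
$$|W_i(x)|=|E_i(x)|+\alpha T_i(x).\tag{2.1}$$

Define
$$\theta(t):=\int[s-t]_+\rho(s)\,ds,\qquad \varphi(t):=\theta(-t)=t+\theta(t).$$
The function $\theta$ is continuously differentiable and decreases strictly to $\theta(\infty)=0$. Also $0<\varphi'<1$. For $z=(\mu,x)$ with $\mu>0$, the smoothed projection $y=y(z)\in\operatorname{int}X$ is given by
$$y_i=\int\operatorname{mid}(0,b_i,x_i-\mu s)\rho(s)\,ds
=\Pi_X(x)_i+\mu\theta(|x_i|/\mu)-\mu\theta(|x_i-b_i|/\mu).$$
It is continuously differentiable in $z$, and $0\le\partial y_i/\partial x_i<1$. If $d_i$ is the distance from $x_i$ to $[0,b_i]$, then
$$|y_i-\Pi_X(x)_i|\le\mu\theta(d_i/\mu)\le\mu\theta(0).\tag{2.2}$$
For $i\in A$ we have $y_i=\mu\varphi(x_i/\mu)$ and $y_i-x_i=\mu\theta(x_i/\mu)$.

The smoothing of $W$ and the merit function of [19] are
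$$G(z):=F(y)+x-y+\alpha S(z),\qquad\psi(z):=n\mu^2+\|G(z)\|^2,$$
where $S_i(z)=y_i\,\mu\varphi(F_i(y)/\mu)$ for $i\in A$ and $S_i(z)=0$ otherwise. As $\mu\downarrow0$, $G(\mu,\cdot)$ tends to $W$ uniformly on bounded sets.

**Definition 2.2** Let $h(s):=s/(\alpha\theta(s))$ for $s\ge0$. The *induced regularizer* is the inverse function $g:=h^{-1}$.

Thus $g$ increases from $0$ to $\infty$, and $g(t)=\alpha t\,\theta(g(t))$. Consequently,
$$g(t)\le\alpha\theta(0)t,\qquad g(t)/t\ \text{ is decreasing}.\tag{2.3}$$
In particular, $g(t_k')/g(t_k)\to1$ whenever $t_k'/t_k\to1$.

**Definition 2.3** The density has *tail index* $p\in[2,\infty]$ if $\theta(\chi s)/\theta(s)\to\chi^{2-p}$ as $s\to\infty$, for every $\chi>1$. Here $\chi^{-\infty}=0$.

If $\rho(s)\sim c|s|^{-p}$ with $c>0$ and $p>2$, the index is $p$. The CHKS density $2(s^2+4)^{-3/2}$ has index $3$, and its induced regularizer is $g(t)=\alpha t/\sqrt{1+\alpha t}$. The logistic (neural network) and Gaussian densities have index $\infty$. The next lemma is the usual inversion rule of regular variation [3].

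**Lemma 2.1** *The density has tail index $p$ if and only if, with $\nu=1/(p-1)\in[0,1]$,*
$$\lim_{t\to\infty}g(\tau t)/g(t)=\tau^\nu\quad\text{for all }\tau>0.\tag{2.4}$$

**Proof.** It suffices to consider $\tau>1$. For $s=g(t)$ and $\chi>1$, the inequality $g(\tau t)<\chi g(t)$ is equivalent to
$$\tau<h(\chi s)/h(s)=\chi\theta(s)/\theta(\chi s).$$
The same holds with both inequalities reversed. Letting $t\to\infty$ gives both implications. ∎

## 3 THE METHOD WITHOUT A TIKHONOV TERM

Under Assumption 2.1, the algorithm of [19] reads as follows.

**Algorithm 3.1**

*Step 0.* Choose $\delta,\gamma\in(0,1)$, $\sigma\in(0,1/2)$ and $\mu_0>0$ with $\gamma\sqrt n\mu_0<1$. Choose any $x^0$ and set $k=0$.

*Step 1.* Put $\beta_k=\gamma\min\{1,\psi(z^k)\}$. Find $\Delta z^k=(\Delta\mu_k,\Delta x^k)$ from
$$\mu_k+\Delta\mu_k=\beta_k\mu_0,\qquad G(z^k)+G'(z^k)\Delta z^k=0.$$

*Step 2.* Take the largest $t\in\{1,\delta,\delta^2,\dots\}$ with
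$$\psi(z^k+t\Delta z^k)\le[1-2\sigma(1-\gamma\sqrt n\mu_0)t]\,\psi(z^k).$$
Set $z^{k+1}=z^k+t\Delta z^k$, increase $k$ by one and return to Step 1.

Lemma 3.1 and Theorem 3.1 adapt arguments of [8, 14, 15, 19], with the penalty taking over the role of $\lambda$.

**Lemma 3.1** *The matrix $G_x'(z)$ is nonsingular for $\mu>0$. Moreover, $\|G(\mu,x)\|\to\infty$ as $\|x\|\to\infty$, uniformly for $\mu$ in compact subsets of $(0,\infty)$. Hence $G(\mu,\cdot)$ is a diffeomorphism of $\mathbb R^n$.*

**Proof.** Differentiation gives $G_x'=QF'(y)C+(I-C)+P$. Here $C=\operatorname{diag}(\partial y_i/\partial x_i)$, the matrix $Q$ is positive diagonal, and $P$ is nonnegative diagonal. The principal minors of $F'(y)$ are nonnegative [11], and so are those of $QF'(y)C$. As $I-C+P$ is positive diagonal, $\det G_x'>0$.

Suppose that $\|x^k\|\to\infty$, that $\mu_k$ stays in a compact subset of $(0,\infty)$, and that $G(z^k)$ is bounded. Then $y^k$ is unbounded, since otherwise $G(z^k)-x^k$ would be bounded. Along a subsequence, the coordinates of $y^k$ in a nonempty set $J\subseteq A$ tend to infinity and the others are bounded.

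Compare $y^k$ with the bounded vector obtained by setting its coordinates in $J$ to zero. The $P_0$ property gives a further subsequence and an $i\in J$ for which $F_i(y^k)$ is bounded below. Since $\varphi$ is positive and increasing, $S_i(z^k)\to\infty$. Since $x_i^k-y_i^k$ is bounded, $G_i(z^k)\to\infty$, a contradiction.

Finally, a proper local diffeomorphism of $\mathbb R^n$ is a diffeomorphism by Hadamard's theorem. ∎

The unique zero $x(\mu)$ of $G(\mu,\cdot)$ therefore depends continuously on $\mu>0$. We call the curve $(\mu,x(\mu))$ the *trajectory*.

**Theorem 3.1** *Algorithm 3.1 is well defined and $\psi(z^k)\to0$, whether or not (1.1) is solvable. If the solution set is nonempty and bounded, then $\{z^k\}$ is bounded and every accumulation point of $y^k:=y(z^k)$ solves (1.1).*

**Proof.** The direction exists by Lemma 3.1, and
$$\psi'(z^k)\Delta z^k=-2\psi(z^k)+2n\mu_k\beta_k\mu_0\le-2(1-\gamma\sqrt n\mu_0)\psi(z^k).$$
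So Step 2 terminates. Since $\beta_k$ is nonincreasing, induction gives $0<\beta_k\mu_0\le\mu_{k+1}\le\mu_k$.

If $\lim\psi(z^k)>0$, then $\mu_k$ is bounded away from zero. By Lemma 3.1 the iterates stay in a compact subset of $\{\mu>0\}$, and the directions are bounded. Uniform continuity of $\psi'$ near that set bounds the step lengths away from zero. Step 2 then gives $\psi(z^k)\to0$, a contradiction.

Now let the solution set be nonempty and bounded. By (2.1), so is $W^{-1}(0)$. Take an open ball $B\supset W^{-1}(0)$ and a zero $x^*$ of $W$, and put $2\varepsilon=\min_{\partial B}\|W\|>0$. The set $\{x\mid\|G(\mu_k,x)\|<\varepsilon\}$ is connected by Lemma 3.1. For large $k$ it contains $x^*$ and $x^k$ and misses $\partial B$. Hence $x^k\in B$, and every accumulation point of $x^k$ is a zero of $W$. ∎

**Remark.** Both the penalty and the unbounded support are needed for the first assertion. If either is absent, then for $X=\mathbb R_+$ and $F\equiv-1$ we have $G\le-1$ for all small $\mu$.

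We now identify the regularization. Define $w=w(z)$ by
$$w_i:=\mu g(y_i)\quad(i\in A),\qquad w_i:=0\quad(i\notin A).$$

**Lemma 3.2** *For every $z$ with $\mu>0$,*
$$\|r(y)+w\|_\infty\le\|G(z)\|_\infty+\mu\theta(0)\,(1+\alpha\theta(0)\mu).\tag{3.1}$$
*If $c_\rho:=\sup_{t\ge0}\theta(t)\varphi(t)$ is finite, then also*
$$\|\alpha S(z)-w\|_\infty\le\|G(z)\|_\infty+\alpha c_\rho\mu^2.\tag{3.2}$$

**Proof.** For $i\notin A$ we have $y_i-F_i(y)=x_i-G_i$, so $|r_i|\le|G_i|+\mu\theta(0)$ by (2.2). Also $S_i=w_i=0$.

Let $i\in A$. Put $f=F_i(y)$, $s=y_i-x_i>0$ and
$$\Phi(t):=t+\alpha y_i\mu\varphi(t/\mu).$$
Then $\Phi(f)=s+G_i$, and $\Phi(-w_i)=0$ by the definition of $g$. Since $1\le\Phi'\le1+\alpha y_i$,
$$f+w_i=\zeta(s+G_i)\quad\text{for some }\zeta\in[(1+\alpha y_i)^{-1},1].$$
Therefore $r_i+w_i=\min\{y_i+w_i,\,f+w_i\}\ge-|G_i|$.

If $x_i\ge0$, then $s\le\mu\theta(0)$ and $f+w_i\le\mu\theta(0)+|G_i|$. If $x_i<0$, then $y_i\le\mu\theta(0)$, and (2.3) gives $y_i+w_i\le\mu\theta(0)(1+\alpha\theta(0)\mu)$. This proves (3.1).

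Finally, $\alpha S_i-w_i=(1-\zeta)(s+G_i)$ and $(1-\zeta)s\le\alpha y_is\le\alpha c_\rho\mu^2$. This proves (3.2). ∎

In the next two sections we use the abbreviations
$$D_k:=\max_{i\in A}y_i^k,\qquad m_k:=\|w^k\|_\infty=\mu_kg(D_k).$$
If $\mu_k\to0$ and $m_k$ is bounded away from zero, then $D_k\to\infty$.

## 4 THE NORM SELECTED BY THE DENSITY

For $p\in[2,\infty]$ and $K\ge1$ define the Kantorovich-type constant
$$C_p(K):=\max_{0\le t\le1}\frac{(1-t+tK^{p'})^{1/p'}}{1-t+tK}.\tag{4.1}$$
It satisfies $1\le C_p(K)\le K^{1/p}$, and $C_2(K)=(K+1)/(2\sqrt K)$.

**Theorem 4.1** *Let $\rho$ have tail index $p$ and let $F$ be a $P_*(\kappa)$-function. Let $\{z^k\}$ be generated by Algorithm 3.1, or be any sequence with $\mu_k>0$ and $\psi(z^k)\to0$. Then*
$$\limsup_{k\to\infty}\|r(y^k)\|_p\le C_p(1+4\kappa)\,\inf_{y\in X}\|r(y)\|_p.\tag{4.2}$$
*If $F$ is monotone and $p<\infty$, then the closure of $r(X)$ has a unique point of least $\ell_p$ norm, and $r(y^k)$ converges to it.*

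**Proof.** By (3.1), $\varepsilon_k:=\|r(y^k)+w^k\|_\infty\to0$. Fix $y'\in\operatorname{int}X$ and put $c=-r(y')$. We first show that, for large $k$ and every $i$,
$$(y_i-y_i')(F_i(y)+w_i)\le\varepsilon_k|y_i-y_i'|.\tag{4.3}$$
This is clear if $|F_i(y)+w_i|\le\varepsilon_k$. For the other cases, recall that $r_i(y)$ is the median of $y_i-b_i$, $F_i(y)$ and $y_i$.

*Case 1:* $F_i(y)+w_i>\varepsilon_k$. Then $F_i(y)>r_i(y)$, so $y_i=r_i(y)\le\varepsilon_k<y_i'$.

*Case 2:* $F_i(y)+w_i<-\varepsilon_k$. Then $F_i(y)<r_i(y)$, so $i\notin A$ and $y_i-b_i=r_i(y)\ge-\varepsilon_k$. Hence $y_i>y_i'$.

In both cases the left side of (4.3) is negative.

Let $\pi_i$ be as in Definition 2.1. By (4.3), $\pi_i$ is bounded above for $i\notin A$. For $i\in A$ we use $-F_i(y')\le c_i$ and $w_i\le\alpha\theta(0)\mu_ky_i$ to get
$$\pi_i\le y_i(c_i-w_i+\eta_k)+C,$$
with a constant $C$ and $0\le\eta_k\to0$. The function $\omega$ is increasing, subadditive and positively homogeneous. Hence, for another constant $C'$,
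$$\sum_{i\in A}\frac{y_i^k}{D_k}\,\omega(c_i-w_i^k+\eta_k)\ge-\frac{C'}{D_k}.\tag{4.4}$$

Every term on the left is bounded above. If $m_k\to\infty$ along a subsequence, a term with $y_i^k=D_k$ tends to $-\infty$, while the right side tends to zero. So $\{w^k\}$ is bounded. The tail index has not been used so far.

Let $v$ be an accumulation point of $w^k$. Then $-v\in\operatorname{cl}r(X)$. If $v=0$, it is the unique point of least norm in this set. Suppose that $m:=\|v\|_\infty>0$. Pass to a subsequence with $w^k\to v$ and $y_i^k/D_k\to\xi_i$ for $i\in A$, so that $\max\xi_i=1$. By (4.4) and continuity,
$$\sum_{i\in A}\xi_i\,\omega(c_i-v_i)\ge0\quad\text{for all }c\in-\operatorname{cl}r(X).\tag{4.5}$$
Since $v_i/m=\lim g(y_i^k)/g(D_k)$, Lemma 2.1 and the monotonicity of $g$ give $v_i/m=\xi_i^\nu$, except possibly when $\xi_i=\nu=0$.

If $p=\infty$, then $v_i=m$ whenever $\xi_i>0$. By (4.5), some $c_i$ is at least $m$. This proves (4.2) for $p=\infty$.

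If $p<\infty$, then $\xi_i=(v_i/m)^{p-1}$. Thus (4.5) reads $\sum K_iv_i^{p-1}(c_i-v_i)\ge0$ with suitable $K_i\in\{1,K\}$. Hölder's inequality yields
$$\sum K_iv_i^p\le\Big(\sum K_i^{p'}v_i^p\Big)^{1/p'}\|c\|_p.$$
Taking $t=\sum_{K_i=K}v_i^p/\|v\|_p^p$ in (4.1), we obtain $\|v\|_p\le C_p(K)\|c\|_p$. This proves (4.2).

When $K=1$, the equality case of Hölder's inequality shows that $\|c\|_p\le\|v\|_p$ forces $c=v$. So every accumulation point of $r(y^k)$ is the unique point of least norm. ∎

**Example 4.1** For $\tau>0$, $K\ge1$ and $X=\mathbb R^2_+$, let
$$F_1(y)=\tau(\tau y_1-y_2)-1,\qquad F_2(y)=-(\tau y_1-y_2)/K.$$
Here $\pi_1+K\pi_2$ is a square, so $F$ is a $P_*(\kappa)$-function with $1+4\kappa=K$.

We have $F_1+K\tau F_2=-1$ and $r\le F$. Hence $r(X)$ lies in the half-plane $r_1+K\tau r_2\le-1$. Taking $y$ large with $\tau y_1-y_2$ prescribed shows that $r(X)$ contains the boundary line. Therefore
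$$\inf_X\|r\|_p=(1+K^{p'}\tau^{p'})^{-1/p'}.\tag{4.6}$$

Let $\psi(z^k)\to0$, with any density satisfying Assumption 2.1. The preceding proof shows that $r(y^k)$ is bounded. So $F(y^k)$ is bounded below, and the linear relation makes it bounded. Also $\liminf m_k>0$, so $D_k\to\infty$. It follows that $y_1^k\to\infty$, that $y_2^k/y_1^k\to\tau$, and that eventually $r(y^k)=F(y^k)$. Thus
$$w_1^k+K\tau w_2^k\to1,\qquad \frac{w_2^k}{w_1^k}=(1+o(1))\,\frac{g(\tau y_1^k)}{g(y_1^k)}.\tag{4.7}$$

**Theorem 4.2**

(i) *For every $\kappa\ge0$ and every density with a tail index, equality holds in (4.2) for some unsolvable linear complementarity problem in two variables, from every starting point.*

(ii) *If $\rho$ has no tail index, there is a monotone linear complementarity problem in two variables whose residual has no limit along the trajectory as $\mu\downarrow0$.*

(iii) *Let $1<p\le\infty$. The norm $\|r\|_p$ tends to its infimum along the trajectory of every monotone problem if and only if $p\ge2$ and $\rho$ has tail index $p$.*

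**Proof.** (i) In Example 4.1, (4.7) gives $w^k\to(1,\tau^\nu)/(1+K\tau^{p'})$. The $\ell_p$ norm of this vector, divided by (4.6), is the quotient in (4.1) at $t=\tau^{p'}/(1+\tau^{p'})$. That quotient is at least $1$ and equals $1$ at both endpoints. So its maximum is attained for some $\tau>0$.

(ii) Take $K=1$ and suppose that the residual converges along the trajectory for every $\tau$. By (2.3), $g(\tau t)/g(t)$ lies between $1$ and $\tau$. By (4.7), both coordinates of $\lim w$ are therefore positive. Along the trajectory $y_1$ is continuous and tends to infinity, so (4.7) shows that
$$\ell(\tau):=\lim_{t\to\infty}g(\tau t)/g(t)$$
exists. The function $\ell$ is multiplicative and nondecreasing, and $\ell(\tau)\le\tau$ for $\tau\ge1$. Hence $\ell(\tau)=\tau^\nu$ with $\nu\in[0,1]$, and $\rho$ has a tail index by Lemma 2.1.

(iii) Sufficiency follows from Theorem 4.1. For necessity take $K=1$. The half-plane of Example 4.1 has a unique point of least $\ell_p$ norm, which is a multiple of $(1,\tau^{1/(p-1)})$. The residual must converge to this point. The proof of (ii) then gives $1/(p-1)=\nu\le1$, and Lemma 2.1 applies. ∎

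**Remark.** Suppose that the Tikhonov term $\lambda\mu y$, $\lambda>0$, is added to $G$. The proof of (3.1) then applies with $h(s)=s/(\lambda+\alpha\theta(s))$ and gives the bound $\|G\|_\infty+O(\mu)$. Now $g(t)\sim\lambda t$, so Theorem 4.1 holds with $p=2$ for every density. The Tikhonov term thus masks the influence of $\rho$.

## 5 LIGHT TAILS AND GENERAL $P_0$-FUNCTIONS

Outside the class $P_*(\kappa)$, the tail index no longer determines the outcome.

**Example 5.1** For an integer $N\ge2$ and $X=\mathbb R_+^2$, let
$$F(y)=(-1,\ y_2-y_1^N).$$
This is a $P_0$-function: use the first index if $y_1\ne y_1'$, and the second otherwise. Here $r=F$ and $\inf_X\|r\|_\infty=1$.

Let $\psi(z^k)\to0$. By (3.1), $w_1^k\to1$, so $y_1^k\to\infty$. Also $y_2^k+w_2^k=(y_1^k)^N+o(1)$, and $w_2^k=o(y_2^k)$ by (2.3). Hence
$$\|r(y^k)\|_\infty=(1+o(1))\,\frac{g((y_1^k)^N)}{g(y_1^k)}.\tag{5.1}$$
Algorithm 3.1 therefore has the following limits from every starting point.

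| Density | Growth of $g(t)$ | Limit of the maximum-norm residual |
|---|---|---|
| CHKS | $\sqrt{\alpha t}$ | $\infty$ |
| logistic | $\log t$ | $N$ |
| standard Gaussian | $\sqrt{2\log t}$ | $\sqrt N$ |
| proportional to $e^{-\cosh s}$ | $\log\log t$ | $1$ |

We now determine when a light enough tail attains the minimum. A subscript $q\in\mathbb R^n$ indicates that $F$ is replaced by $F+q$. We call $F+q$ *strictly feasible* if some $y'\in X$ satisfies $F_i(y')+q_i>0$ for all $i\in A$.

**Definition 5.1** The density is *exact for $F$* if
$$\|r_q(y(z^k))\|_\infty\to\inf_X\|r_q\|_\infty$$
whenever $q^k\to q$ in $\mathbb R^n$, $\mu_k>0$ and $\psi_{q^k}(z^k)\to0$.

By Theorem 3.1, exactness implies that Algorithm 3.1 asymptotically minimizes $\|r_q\|_\infty$ for every $q$ and every starting point.

Let $L(t)$ be the least Lipschitz constant of $F$, in the maximum norm, on the compact set $\{y\in X\mid y_i\le t+1,\ i\in A\}$. When $W_v$ is coercive, put
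$$\Omega_v(t):=\sup\{\|x\|_\infty\mid\|W_v(x)\|_\infty\le t\},\qquad\sup\emptyset:=0.$$

**Definition 5.2** The density *absorbs* a nondecreasing function $\Omega\ge0$ if
$$\limsup_{t\to\infty}g(\Omega(t))/g(t)\le1.$$
It is *light for $F$* if it absorbs $t^2$, $L$, and $\Omega_v$ for every $v\in\mathbb Q^n$ such that $W_v$ is coercive.

**Proposition 5.1** *Every $F$ has a light density. If $F$ is semialgebraic, every density with $g(t^2)/g(t)\to1$ is light for $F$.*

**Proof.** Only countably many functions have to be absorbed, so one nondecreasing function $\Omega$ eventually dominates each of them. Put $c_1=1/8$, and choose $0<c_{j+1}\le c_j/2$ so small that
$$1/(4\alpha c_{j+1})\ge\Omega(2j/(\alpha c_j)).$$
Put $c_0=1/2-\sum_{j\ge1}c_j$, and let $\rho(s)=c_j$ for $j\le|s|<j+1$. This density satisfies Assumption 2.1(iii).

For $j\ge1$ we have $c_j/2\le\theta(j)\le4c_j$. Hence $h(j+1)\ge\Omega(h(j))$, which gives $g(\Omega(t))\le g(t)+2$. So $\rho$ absorbs $\Omega$.

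If $F$ is semialgebraic, so are $L$ and the $\Omega_v$. A real semialgebraic function of one variable is eventually bounded by a power of the variable [4, Section 2.6]. A density absorbing $t^2$ absorbs every power, by iteration. ∎

Let $\rho$ be light for $F$. Since it absorbs $t^2$, (2.4) holds with $\nu=0$, so its tail index is $\infty$. In particular, $\theta(2s)\le\theta(s)/4$ for large $s$, and thus $c_\rho<\infty$. By (3.2), $\psi_{q^k}(z^k)\to0$ implies
$$F(y^k)+q^k+x^k-y^k+w^k\to0.\tag{5.2}$$
Moreover, with $s=g(t)$ we have $L(t)\le h(3s/2)$ for large $t$. Therefore
$$\frac{L(t)\,\theta(2g(t))}{g(t)}\le\frac{3\,\theta(2s)}{2\alpha\,\theta(3s/2)}\to0\qquad(t\to\infty).\tag{5.3}$$

**Lemma 5.1** *Let $\rho$ be light for $F$ and let $W_v$ be coercive. If $q^k\to q$, $\mu_k>0$ and $\psi_{q^k}(z^k)\to0$, then*
$$\limsup_{k\to\infty}\|r_q(y^k)\|_\infty\le\|v-q\|_\infty.$$

**Proof.** For $v'\ge v$, (2.1) gives $\|W_v\|_\infty\le\|W_{v'}\|_\infty+\|v'-v\|_\infty$, so $W_{v'}$ is coercive too. We may therefore assume that $v$ is rational.

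Put $\tau=\|v-q\|_\infty$. By (3.1), $\|r_q(y^k)\|_\infty=m_k+o(1)$. Suppose that $m_k\to\bar m\in(\tau,\infty]$ along a subsequence. Choose $\eta\in(\tau/\bar m,1)$ and put $t_k=h(\eta m_k/\mu_k)$. Both $t_k$ and $D_k$ tend to infinity. We construct a point of norm at least $D_k$ at which $\|W_v\|_\infty\le t_k^2$.

Call $i$ *far* if the distance from $x_i$ to $[0,b_i]$ is at least $2m$. Put $\hat x_i=x_i$ for far indices and $\hat x_i=y_i$ for the others, and let $\hat y=\Pi_X(\hat x)$. By (2.2),
$$\|\hat y-y\|_\infty\le\mu\theta(2g(D)).$$
Since $\mu=m/g(D)$, (5.3) gives $F(\hat y)-F(y)=o(m)$. Hence (5.2) yields
$$F(\hat y)+v=(v-q)-(x-y)-w+o(m).\tag{5.4}$$

*Case 1: $i$ is far.* Then $T_{v,i}(\hat x)=0$, and (5.4) gives
$$E_{v,i}(\hat x)=v_i-q_i-w_i+(y_i-\hat y_i)+o(m)=O(m).$$

*Case 2: $i$ is not far.* Then $|x_i-y_i|\le2m+\mu\theta(0)$, so $E_{v,i}(\hat x)=F_i(\hat y)+v_i=O(m)$. If $i\notin A$ or $y_i\le t$, it follows that $T_{v,i}(\hat x)=O(mt)$. If $i\in A$ and $y_i>t$, then $w_i>\eta m$, and for large $k$ we have $x_i>0$ and $|x_i-y_i|\le\mu\theta(0)$. In this situation (5.4) gives
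$$F_i(\hat y)+v_i\le\tau-\eta m+o(m)<0,$$
so $T_{v,i}(\hat x)=0$.

Thus $\|W_v(\hat x)\|_\infty=O(mt)$. By (2.3), $m=\mu g(t)/\eta=o(t)$, so this norm is eventually at most $t^2$. An index attaining $D$ is not far, and hence $D\le\|\hat x\|_\infty\le\Omega_v(t^2)$. Absorption now gives
$$g(D)\le(1+o(1))\,g(t)=(1+o(1))\,\eta\,g(D),$$
which contradicts $\eta<1$. ∎

**Theorem 5.1** *Let $\rho$ be light for $F$. The following statements are equivalent.*

(i) *$W_v$ is coercive whenever $F+v$ is strictly feasible.*

(ii) *The density $\rho$ is exact for $F$.*

**Proof.** Assume (i), and let $\tau>\inf_X\|r_q\|_\infty$. Since $F_i+q_i\ge r_{q,i}$ for $i\in A$, the function $F+q+\tau e$ is strictly feasible. Apply Lemma 5.1 with $v=q+\tau e$ and let $\tau$ decrease to the infimum. This gives (ii).

Now assume that (i) fails at $v$. Exactness, (5.2) and (5.3) are unaffected by adding a constant to $F$, so we may take $v=0$. Let $y'\in X$ satisfy $F_i(y')>0$ for $i\in A$. Choose $\hat x^k$ with $\|\hat x^k\|\to\infty$ and $W(\hat x^k)$ bounded, and put $\hat y^k=\Pi_X(\hat x^k)$.

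By (2.1), both $E(\hat x^k)$ and $T(\hat x^k)$ are bounded. In particular, $\hat y^k$ is unbounded. Pass to a subsequence on which $E(\hat x^k)\to\bar E$, the coordinates of $\hat y^k$ in a nonempty set $J\subseteq A$ tend to infinity, and the others are bounded. The boundedness of $T(\hat x^k)$ gives
$$\bar E_i=\lim F_i(\hat y^k)\le0\qquad(i\in J).\tag{5.5}$$

Fix $m$ larger than $\|\bar E\|_\infty$, $\|y'\|_\infty$ and all finite $b_i$. Put
$$\hat D_k=\max_{i\in A}\hat y_i^k,\qquad\mu_k=m/g(\hat D_k),\qquad\varepsilon_k=\mu_k\theta(2m/\mu_k).$$
Then $\mu_k\to0$ and $\varepsilon_k\to0$. By (5.3), also $L(\hat D_k)\varepsilon_k\to0$.

The median is nondecreasing and nonexpansive in its last argument. The integral defining $y_i(\mu_k,\cdot)$ is therefore at most $\hat y_i^k+\varepsilon_k$ at $\hat x_i^k-2m$, and at least $\hat y_i^k-\varepsilon_k$ at $\hat x_i^k+2m$. For $i\in A$ it is already at least $\hat y_i^k$ at $\hat x_i^k$. By continuity there is $x^k$ such that $y^k=y(\mu_k,x^k)$ satisfies
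$$\|y^k-\hat y^k\|_\infty\le\varepsilon_k,\qquad\|x^k-\hat x^k\|_\infty\le2m,\qquad x_i^k\le\hat x_i^k\quad(i\in A).$$
In particular, $F(y^k)-F(\hat y^k)\to0$.

The component $G_{q,i}(\mu_k,x^k)$ depends on $q$ only through $q_i$, with derivative at least $1$. So there is $q^k$ with $G_{q^k}(\mu_k,x^k)=0$. Then $\psi_{q^k}(z^k)=n\mu_k^2\to0$, and (5.2) gives
$$q^k=-\bar E+(\hat x^k-x^k)-w^k+o(1).$$
We have $\|w^k\|_\infty\to m$, and $w_i^k\to0$ for $i\notin J$. Thus $q^k$ is bounded, and along a subsequence $q^k\to q$. By (5.5) and the choice of $m$, this limit satisfies $q_i\ge-m$ for every $i\in A$.

It follows that $-m<r_{q,i}(y')\le y_i'<m$ for $i\in A$. For $i\notin A$ we have $|r_{q,i}(y')|\le b_i<m$. Hence $\inf_X\|r_q\|_\infty<m$. On the other hand, (3.1) gives $\|r_q(y^k)\|_\infty\to m$. So (ii) fails. ∎

**Corollary 5.1** *A density is exact for all semialgebraic $P_0$-functions satisfying Theorem 5.1(i) if and only if $g(t^2)/g(t)\to1$. The density proportional to $e^{-\cosh s}$ has this property. Within the same class of functions, Algorithm 3.1 with the logistic or Gaussian density can exceed the least maximum-norm residual by an arbitrarily large factor.*

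**Proof.** Sufficiency follows from Proposition 5.1 and Theorem 5.1.

The functions in Example 5.1 satisfy Theorem 5.1(i). Indeed, strict feasibility means $v_1>1$. On a level set of $W_v$, the term $T_{v,1}$ then bounds the first coordinate of $\Pi_X(x)$, and $E_{v,2}$ bounds the second. The boundedness of $E_v$ now bounds $x$.

Applying (5.1) with $N=2$ along the trajectory, where $y_1$ is continuous and tends to infinity, proves necessity. The remaining assertions follow from the table in Example 5.1. ∎

## 6 CONCLUSIONS

Under Assumption 2.1, the smoothed penalty of [19] acts on the natural residual as the regularization $\mu g(y_i)$, and it makes the Tikhonov term unnecessary for global convergence. A tail of index $p$ selects the $\ell_p$ norm, exactly for monotone problems and within the sharp factor $C_p(1+4\kappa)$ for $P_*(\kappa)$ problems. For general $P_0$-functions and light densities, exactness in the maximum norm is equivalent to the level set property for which such penalties were introduced.

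The upper bounds and the sharpness examples hold for every run of Algorithm 3.1. The necessity statements in Theorem 4.2(ii)–(iii) concern the trajectory, and those in Theorem 5.1 and Corollary 5.1 concern exactness as in Definition 5.1. They do not assert that every run fails.

All results are asymptotic and assume exact arithmetic, a fixed $\alpha$ and the monotone line search. When the residual stays away from zero, the largest coordinate $D_k=h(m_k/\mu_k)$ grows very rapidly for light tails. A practical implementation would have to rescale the variables, and rates of convergence remain to be determined.
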